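# Load Balancing with Sparse Completions in Overloaded Language Model Serving: Adjacent Swaps versus Exact Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In synchronized language model serving, $G$ workers with $B$ slots each wait for the most heavily loaded worker at every decode iteration. Chen et al. (2026) prove that exactly minimizing the current imbalance improves on first come, first served (FCFS) baselines by an unbounded factor when $B$ grows and the mean decode length $1/p$ stays fixed. We ask what this policy does when slots open rarely. We assume geometric decode lengths, independent prompts whose largest size and dispersion are of order $1/p$, small $Bp$, large $G$, and $\log G$ at most a small multiple of $B$. When every prompt size is in excess supply, the exact policy drifts toward serving the longest prompts. Its long-run imbalance per worker, in units of $1/p$, is $\Theta(G)$ for $G\le\sqrt B$ and $\sqrt{2B\log(G/\sqrt B)}+O(\sqrt B+\log G)$ otherwise. Its advantage over FCFS baselines is therefore bounded when $G\ge B^{\alpha}$ for a fixed $\alpha>1/2$. In the same regime, under any strict overload, a threshold rule that only swaps adjacent requests achieves $O(\log G)$. No policy without advance knowledge of decode lengths improves this order.

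## 1 Introduction

A large language model generates a response one token at a time, and each step reads the cached history of the request. In large deployments, the workers that perform these steps synchronize at every iteration. A worker with fewer cached tokens than the heaviest worker is idle for part of each step. Requests are not moved after admission, so the router can correct a difference in workloads only when a request finishes and frees a slot.

Chen et al. (2026) model this process and propose a policy, $\mathrm{IO}$, that jointly selects and routes waiting requests to minimize the current imbalance. They prove an improvement factor of order at least $\sqrt{B\log G}$ over FCFS admission with count-based routing. Their limit fixes the completion probability $p$ and lets $B$ grow. Every worker then receives many new requests in every iteration.

Long responses lead to a different situation. The two traces in their study have mean decode lengths above 1,000 tokens. With that mean, a worker with 64 slots has a completion less than once in fifteen iterations. **Most workers have no vacancy at a typical decision, and a choice made now persists for hundreds of iterations.** We ask whether minimizing imbalance at each iteration still keeps it small, and how much freedom to select requests is needed. Our contributions are as follows. They all concern the sparse regime (3), with imbalance measured per worker in units of $1/p$.

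- **The performance of exact optimization.** When every prompt size is in excess supply, we determine the order of the long-run imbalance of $\mathrm{IO}$. We also obtain its leading constant when $G/\sqrt B\to\infty$ and $\log G=o(B)$. The mean prompt in service is within a fraction $O(1/G)$ of the largest size. For $G\ge B^\alpha$ with fixed $\alpha>1/2$, the policy improves on the FCFS baselines by at most a constant factor.
- **An order-optimal rule that nearly preserves arrival order.** Under any strict overload, a rule that moves each request by at most one position achieves imbalance $O(\log G)$. This matches a lower bound for all policies that do not know decode lengths in advance.
- **A guarantee for routing alone.** A variant with exact FCFS admission achieves $O(\log G/\min\{1,GBp\})$. Once the whole group averages one completion per iteration, request selection can improve on it by only a constant factor.

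### 1.1 Related Works

The closest work is Chen et al. (2026), whose model and slot-clock construction we use. Their theorem measures selection and routing together, and they identify fairness constraints as a direction for further work. In our units their upper bound for $\mathrm{IO}$ has order at least $1/p$. In the sparse regime this exceeds the imbalance of FCFS, so their theorem is consistent with ours. Bu et al. (2026) evaluate fast approximations of $\mathrm{IO}$ experimentally. Song et al. (2026) compute the barrier load when slot workloads are independent.

Two other literatures inform the analysis. In the Atlas model, only the extreme particle of a system of diffusions receives a correcting drift (Banner et al. 2005, Pal and Pitman 2008). Banerjee et al. (2023) obtain such dynamics from routing rules designed to correct only the shortest queue. We show that $\mathrm{IO}$ imposes a similar restriction on itself, although it may choose every prompt.

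In balanced allocation, a weak preference for light bins gives a logarithmic gap, including with weighted balls (Peres et al. 2015) or a single quantile query (Los and Sauerwald 2022). Our rule adapts this idea. Here completions determine the receiving worker, the router chooses the weight, and weights grow and later disappear. The last-crossing argument in our proof is a standard queueing device (Loynes 1962).

Section 2 states the model and Section 3 defines the new rules. Section 4 gives the results and their proof mechanism. Complete proofs appear in the Supplementary Materials.

## 2 Service Process and Assignment Model

### 2.1 State, timing, and imbalance

There are $G$ workers with $B$ slots each, and $n=GB$. The system starts empty. A fixed schedule releases $A(k)$ requests by iteration $k$, and these wait in a common pool. Request $i$ has an observed integer prompt size $S_i\ge1$ and a decode length $O_i$. It occupies one slot for $O_i$ consecutive iterations. Its workload is $S_i$ plus its age, the number of iterations since admission.

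At each iteration, finished requests leave and the policy fills as many vacancies as the pool allows. Policies are *nonanticipative*: they learn a decode length only at completion. Let $L_g(k)$ be the workload of worker $g$ after admission. The imbalance and its expected average under policy $\pi$ are

$$
I(k)=G\max_gL_g(k)-\sum_gL_g(k),\qquad \overline I_K^\pi=\frac1K\sum_{k=1}^K\mathbb E[I(k)].\tag{1}
$$

We write $\mathcal I^\pi$ for an arbitrary limit point of $p\overline I_K^\pi/G$ as $K\to\infty$, where $1/p$ is the mean decode length. Every bound below holds for all limit points.

### 2.2 Comparison policies

The policy $\mathrm{IO}$ chooses the admitted requests and their destinations to minimize $I(k)$, with any nonanticipative tie rule. The baseline $\mathrm{JSQ}$ admits in FCFS order and routes to a worker with the fewest active requests. Under condition (5) below, capacity-aware round robin, random routing, and power of two choices have the same long-run imbalance as $\mathrm{JSQ}$ (Chen et al. 2026, Proposition EC.1).

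## 3 Threshold Rules for Admission and Routing

Put $q=1-p$ and $w=\frac12\mathbb E|S_1-S_2|$. The policy $\mathrm{Swap}$ maintains a threshold $\tau$, initially zero, and at most one *held* request. A bar over a worker quantity denotes its average over workers.

**Algorithm 1: $\mathrm{Swap}$ at iteration $k$.**

1. Set $\sigma_g=+1$ if $L_g(k-1)\ge\tau(k-1)$, and $\sigma_g=-1$ otherwise.
2. Visit the vacancies in uniformly random order. If a request is held, admit it to the current vacancy. Otherwise *open a pair* consisting of the two oldest waiting requests. Admit the shorter prompt if the vacancy's worker has label $+1$, admit the longer if it has label $-1$, and hold the other request. If only one request is waiting, admit it.
3. Let $V_g$ be the total prompt size admitted to worker $g$. Let $J_k$ count the pairs opened in this iteration, and let $J_k^\circ$ count those among them whose second member was also admitted. Set

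$$
\kappa_k=\frac wG\Bigl(J_k+\frac{J_k^\circ}{n-1}\Bigr),\qquad \tau(k)=q\bigl(\tau(k-1)+B\bigr)+\bar V+\kappa_k\bar\sigma.\tag{2}
$$

A request's position in admission order differs from its position in release order by at most one. The last term of (2) raises the threshold when most workers are above it.

The policy $\mathrm{Route}$ differs in one respect. The last vacancy of an iteration never opens a pair, and takes the oldest request if none is held. Nothing is then held between iterations, so $\mathrm{Route}$ admits exactly the FCFS set.

## 4 Theory for Sparse Completions

Prompt sizes are i.i.d. with finite support and largest value $s$. Decode lengths are i.i.d., independent of the prompts, with $\mathbb P(O_i=j)=pq^{j-1}$ for $j\ge1$. Fix $\delta>2$. The *sparse regime* is

$$
pw\ge\frac1\delta,\qquad ps\le\delta,\qquad \beta:=Bp\le\varepsilon_0,\qquad \frac1{\varepsilon_0}\le G\le e^{\varepsilon_0B},\tag{3}
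$$

where $\varepsilon_0>0$ is sufficiently small in terms of $\delta$. Throughout, $c$ and $C$ are positive constants that depend only on $\delta$ and may change between occurrences.

Let $f_*$ be the smallest positive probability of a prompt size. We use two supply conditions:

$$
\liminf_{k\to\infty}A(k)/k>np,\tag{4}
$$

$$
\liminf_{k\to\infty}A(k)/k>np/f_*.\tag{5}
$$

Condition (4) is strict overload. Condition (5) puts every prompt size in excess supply. It implies the supply condition of Chen et al. (2026), and coincides with it when there are two prompt sizes.

**Theorem 1.** *Assume (3) and (5). If $G\le\sqrt B$, then*

$$
cG\le\mathcal I^{\mathrm{IO}}\le CG.\tag{6}
$$

*If $G\ge\sqrt B$, then $\mathcal I^{\mathrm{IO}}\ge c\sqrt B$ and*

$$
\Bigl|\mathcal I^{\mathrm{IO}}-\sqrt{2B\log(G/\sqrt B)}\Bigr|\le C(\sqrt B+\log G).\tag{7}
$$

*In both cases, the long-run expected average prompt size in service is at least $s(1-C/G)$.*

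**Theorem 2.** *Assume (3) and (4). Then*

$$
\mathcal I^{\mathrm{Swap}}\le C\log G,\qquad \mathcal I^{\mathrm{Route}}\le\frac{C\log G}{\min\{1,np\}}.\tag{8}
$$

*Every nonanticipative policy $\pi$ satisfies $\mathcal I^\pi\ge\frac1{10}\log G$.*

**Corollary 1.** *Assume (3) and (5), and put $\nu^2=q+p^2\operatorname{Var}(S_1)\le1+\delta^2$. Then*

$$
\mathcal I^{\mathrm{JSQ}}\le\nu\sqrt{2B\log G}+C\log G.
$$

*Consequently, if $B\to\infty$ with $\log G=o(B)$ and $G\ge B^\alpha$ for a fixed $\alpha>1/2$, then*

$$
\frac{\mathcal I^{\mathrm{JSQ}}}{\mathcal I^{\mathrm{IO}}}\le(1+o(1))\,\nu\sqrt{\frac{2\alpha}{2\alpha-1}},\qquad \frac{\mathcal I^{\mathrm{IO}}}{\mathcal I^{\mathrm{Swap}}}=\Theta\Bigl(\sqrt{\frac B{\log G}}\Bigr).
$$

For $G\le\sqrt B$, the comparison between $\mathrm{IO}$ and $\mathrm{Swap}$ is $G$ against $\log G$. The constants are conservative, so these results identify scales and do not predict the measurements of a particular cluster.

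### 4.1 Proof mechanism and technical steps

#### 4.1.1 One worker without a vacancy shields all lighter workers

Suppose a worker has no completion. Any lighter worker can replace its finished requests by prompts of the same sizes without raising the maximum. Shorter prompts would only add idle time. Thus $\mathrm{IO}$ reduces a worker's prompt total only if every heavier worker also has a vacancy. In the sparse regime, at most two workers meet this condition on average.

#### 4.1.2 A fixed correction budget is shared by all workers

Prompt totals are bounded, so their increases and decreases balance in the long run. The whole group therefore changes its prompt totals only about as fast as a single worker could. Meanwhile, ages fluctuate independently on all $G$ workers. Comparing these fluctuations with the available correction gives the lower bounds in Theorem 1. For the upper bounds, we show that the optimizer corrects the heaviest worker at a constant rate per completion whenever that worker has a clear lead.

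#### 4.1.3 A moving threshold gives each worker a restoring drift

A swap conserves total prompt size, so it cannot push all workers down together. Update (2) moves the threshold by the common part of the effect of the swaps. Relative to the threshold, each worker is then pushed toward zero regardless of the other labels. This yields an exponential tail for each worker and a logarithmic maximum.

## 5 Conclusion

With sparse completions and an abundant pool, minimizing current imbalance fills the slots with long prompts and corrects workers only when they approach the barrier. A small preference applied to all workers attains the optimal order and needs only adjacent swaps.

Theorem 1 concerns the exact policy without lookahead. It does not cover the restricted searches of Bu et al. (2026), or finite traces in which every request must be served. Nongeometric decode lengths and the optimal order under exact FCFS admission when $np\ll1$ also remain to be studied.

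# Supplementary Materials

## EC.1 Slot clocks and reduction to a backlogged system

Following Chen et al. (2026, Lemma EC.1), generate completions by independent Bernoulli$(p)$ coins $\xi_{gb}(k)$. A request in slot $b$ of worker $g$ leaves just before admission $k$ when $\xi_{gb}(k)=1$. Extend the coins to $k\in\mathbb Z$, and let $X_{gb}(k)\ge0$ be the time since the slot's latest success. These processes are stationary and independent across slots, with $\mathbb P(X=j)=pq^j$.

Call a system *backlogged* if its slots are always full after admission, its ages are $X_{gb}(k)$, and its pool is always adequate. For $\mathrm{IO}$, adequate means at least $n$ requests of each supported size. For other policies it means at least $n+1$ requests. Initial prompts and the policy's bounded initial state are arbitrary, subject to independence from future coins. For Algorithm 1, prompts not yet inspected remain i.i.d. and independent of the past.

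**Lemma EC.1 (Reduction).** *It suffices to prove Theorems 1 and 2 for backlogged systems.*

*Proof.* Admissions through iteration $k$ number at most $n$ plus the coin successes in iterations $1,\dots,k$. This is $(np+o(1))k$ almost surely. By the strong law, the pool size tends to infinity under (4), and the count of each supported size does so under (5). Every slot has infinitely many successes. Hence the event $\mathcal B_j$ that the system is backlogged from time $j$ onward has probability tending to one.

Start a backlogged copy at time $j$ with the same coins. It follows the real system until a backlog requirement fails. After that it continues legally with an adequate supply, resetting its initial slots if the failure occurs at $j$. For Algorithm 1, this supply is obtained by releasing the same stream earlier.

The two systems agree on $\mathcal B_j$. In both, $I(k)\le G\sum_{g,b}(s+X_{gb}(k))$, whose second moment is finite and independent of $k$. By Cauchy–Schwarz, their expected imbalances differ by a quantity tending to zero as $j\to\infty$, uniformly in $k\ge j$. The same holds for the average prompt size. ∎

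We now work in a backlogged system. Let $\mathcal F_k$ be its history through admission $k$, and put $v_g(k)=\sum_b\xi_{gb}(k)$. Then $\mathbb Ev_g=\beta$ and $\mathbb Ev_g^2\le2\beta$. With $S_{gb}$ the prompt in a slot, define its *shortfall* $d_{gb}=p(s-S_{gb})\in[0,\delta]$, and set

$$
D_g=\sum_bd_{gb},\qquad D=\sum_gD_g,\qquad Y_g=p\sum_bX_{gb}-Bq,\qquad y_g=Y_g-D_g.
$$

Thus $y_g$ is $pL_g$ minus a constant, and $\mathbb EY_g=0$. Put $m=\max_gy_g$ and $\iota=m-\bar y=pI/G$. A worker with no vacancy increases $y_g$ by exactly $\beta$.

An age has the law of $\lfloor E/\log(1/q)\rfloor$ for a unit exponential $E$. In this representation, $qE-p\le pX\le E$. At any fixed time we may therefore use independent Gamma$(B,1)$ variables $\Gamma_g$ with

$$
q(\Gamma_g-B)-1\le Y_g\le\Gamma_g-B+1.\tag{EC.1}
$$

Write $\langle Z\rangle=\lim K^{-1}\sum_{k\le K}\mathbb EZ(k)$. Given any subsequence of horizons, we pass to a further one along which all averages used below converge. Their terms are bounded for fixed parameters, so the averages are invariant under time shifts.

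## EC.2 Proof of Theorem 1

### EC.2.1 The correction budget

At iteration $k$, rank the workers by decreasing $L_g(k-1)$, breaking ties by index. A worker is *exposed* if every worker ranked above it has a vacancy, and *covered* otherwise. Let $Z_k$ count the vacancies on exposed workers.

**Lemma EC.2 (Covered workers).** *A covered worker satisfies $D_g(k)\le D_g(k-1)$. If its only vacancy is in a slot with $X_{gb}(k-1)\ge s$, that slot receives prompt $s$. Moreover,*

$$
\mathbb E[Z_k\mid\mathcal F_{k-1}]\le2\beta,\qquad \mathbb E[Z_k^2\mid\mathcal F_{k-1}]\le4G\beta.
$$

*Proof.* If $g$ is covered, some worker with no vacancy has new load at least $L_g(k-1)+B$. Consider any refill of $g$ whose resulting load is at most $L_g(k-1)+B$. The optimal load of $g$ is at least as large. Otherwise, switching to that refill would preserve the maximum and increase the sum of loads.

Repeating the departed prompt sizes is one such refill. When a single request of age at least $s$ departs, prompt $s$ is another. This proves the first two claims.

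The worker of rank $j$ is exposed with probability $(1-q^B)^{j-1}\le2^{1-j}$, independently of its own coins. Summing over $j$ gives the first moment. For the second, use $Z_k^2\le G\sum_gv_g^2\mathbf 1\{g\text{ exposed}\}$. ∎

**Lemma EC.3 (Shortfall bounds).** *Under $\mathrm{IO}$,*

$$
\Bigl\langle\sum_g|D_g(k)-D_g(k-1)|\Bigr\rangle\le4\delta\beta,\qquad \langle D\rangle\le CB,\qquad \langle\mathbf 1\{D>n/10\}\rangle\le C/n.
$$

*Proof.* The increases of the $D_g$ total at most $\delta Z_k$. Since $D$ is bounded, increases and decreases have the same long-run average. This proves the first bound.

Let $\phi(x)=1-\frac14q^{2(s-x)_+}$ and $\Psi=\sum_{g,b}d_{gb}\phi(X_{gb})$, so that $\frac34D\le\Psi\le D$. For a slot of age $x$ at time $k-1$, define

$$
\omega_{gb}=\begin{cases}\phi(x+1),&\text{if its request survives},\\ 0,&\text{if it is the worker's only vacancy and }x\ge s,\\ 1,&\text{otherwise}.\end{cases}
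$$

Lemma EC.2 and $\phi\le1$ give

$$
\Psi(k)\le\sum_{g,b}d_{gb}(k-1)\omega_{gb}+\delta Z_k.\tag{EC.2}
$$

For $x<s$, the conditional mean of $\omega_{gb}-\phi(x)$ is $-\frac p4q^{2(s-x)-1}$. For $x\ge s$, it is $p(1-q^{B-1}-\frac34)\le-p/4$. Both are at most $-c_0p$, where $c_0=e^{-4\delta}/4$.

Given $\mathcal F_{k-1}$, the workers' contributions to the sum in (EC.2) are independent, and each is within $\delta v_g$ of a constant. Together with Lemma EC.2, this bounds the conditional variance of the right side by $CG\beta=Cnp$. With $\psi=2\delta B/c_0$, we obtain

$$
\Psi(k)-\psi\le(1-c_0p)(\Psi(k-1)-\psi)+\Delta_k,
$$

where $\Delta_k$ is conditionally centered and $\mathbb E\Delta_k^2\le Cnp$. Averaging gives $\langle\Psi\rangle\le\psi$, which proves the second bound. Squaring positive parts gives

$$
\mathbb E(\Psi(k)-\psi)_+^2\le(1-c_0p)\,\mathbb E(\Psi(k-1)-\psi)_+^2+Cnp,
$$

so $\langle(\Psi-\psi)_+^2\rangle\le Cn$. For small $\varepsilon_0$ we have $\psi\le n/40$. Then $D>n/10$ implies $\Psi-\psi>n/20$, and Markov's inequality proves the third bound. ∎

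The average prompt in service is $s-D/(pn)$, and $ps\ge pw\ge1/\delta$. The last statement of Theorem 1 follows.

### EC.2.2 Lower bounds from age fluctuations

*The bound $c\min\{G,\sqrt B\}$.* Take an integer $T\le1/p$ with $\beta T\ge1$. The increment $p(X(k+T)-X(k))$ of one slot is centered. Ages have autocorrelation $q^T$, so its variance is $2q(1-q^T)\in[pT/2,2pT]$.

The increment equals $pT$ unless the slot has a completion. That event has probability at most $pT$ and is independent of $X(k)$. On it, the increment has absolute value at most $pX(k)+1$. Its fourth moment is therefore at most $CpT$.

For distinct workers $g_1,g_2$, let $W$ be the increment of $Y_{g_1}-Y_{g_2}$ over $[k,k+T]$. Independence gives $\mathbb EW^2\ge\beta T$ and $\mathbb EW^4\le C(\beta T)^2$. By Hölder's inequality,

$$
\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge c_1\sqrt{\beta T}
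$$

for a constant $c_1>0$. Now use $Y_g=y_g+D_g$ and $|y_{g_1}-y_{g_2}|\le(m-y_{g_1})+(m-y_{g_2})$ at both ends of the interval. Averaging over pairs and time, Lemma EC.3 yields

$$
c_1\sqrt{\beta T}\le4\langle\iota\rangle+8\delta\beta T/G.
$$

Choose $T=\lfloor t_0^2/\beta\rfloor$ with $t_0=\min\{\sqrt B,c_1G/(16\delta)\}$. By (3), $T\le1/p$ and $\beta T\ge t_0^2/2\ge1$. The last term is at most half the left side. Hence $\langle\iota\rangle\ge c\min\{G,\sqrt B\}$.

*The lower bound in (7).* Suppose $G\ge\sqrt B$ and put $\ell=\log(G/\sqrt B)$. Form $R=\lceil\sqrt B\rceil$ disjoint groups of $N=\lfloor G/R\rfloor\ge e^\ell/4$ workers. In each group, select a worker with the largest $Y_g$. Then $m$ is at least the average of the selected $Y_g$, minus $D/R$. Since $\mathbb E\bar y\le0$, Lemma EC.3 gives

$$
\langle\iota\rangle\ge\mathbb E\max_{g\le N}Y_g-C\sqrt B.\tag{EC.3}
$$

By Stirling's formula and $\log(1+x)\ge x-x^2/2$, the variable $(\Gamma_g-B+1)/\sqrt{B-1}$ has density at least $ce^{-x^2/2}$ on $x\ge0$. Let $\Gamma^*$ be the maximum of $N$ such variables, and let $z=\sqrt{2\log N}$. For $0\le x\le z-1$,

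$$
\mathbb P(\Gamma^*<z-1-x)\le\exp\bigl(-cNe^{-(z-x)^2/2}\bigr)\le\exp\bigl(-ce^{x^2/2}\bigr).
$$

The negative part of $\Gamma^*$ has mean at most 2, so integration gives $\mathbb E\Gamma^*\ge z-C$. We have $\sqrt{2\ell}-C\le z\le\sqrt B$ and $Bp\le1$. Thus (EC.1) and (EC.3) give $\langle\iota\rangle\ge\sqrt{2B\ell}-C\sqrt B$. ∎

### EC.2.3 Matching upper bounds

In this subsection, unprimed states refer to time $k-1$, primed states refer to time $k$, and $\mathcal F=\mathcal F_{k-1}$. Let $u_g$ be the total shortfall admitted to worker $g$ at time $k$, and put $u=\sum_gu_g$. Filling every vacancy with prompt $s$ would give

$$
\hat y_g=y_g'+u_g=qy_g+e_g,\qquad e_g=-\sum_b(\xi_{gb}(k)-p)(pX_{gb}+p-d_{gb}).\tag{EC.4}
$$

The noise $e_g$ is conditionally centered, and $\mathbb E[e_g^2\mid\mathcal F]\le Cp\sum_b(1+pX_{gb})^2$. Optimality implies

$$
u_g>0\quad\Longrightarrow\quad y_g'>m'-\delta,\tag{EC.5}
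$$

because otherwise one new prompt could be increased to $s$ without changing the maximum.

We use two functions of the state. The first is $h_1=m-\bar y$. When $G\ge\sqrt B$, the second is $h_2=(m-t-\delta)_+$, where $t=\sqrt{2B\ell}+\ell$.

**Lemma EC.4 (Weighted corrections).** $\langle uh_1'\rangle\le C\beta G$ *and* $\langle uh_2'\rangle\le C\beta\sqrt B$.

*Proof.* Let $\Phi(y)=\sum_g(y_g-\bar y)^2$. Convexity and (EC.5) give $\Phi(\hat y)\ge\Phi(y')+2u(h_1'-\delta)$. Equation (EC.4) gives $\mathbb E\Phi(\hat y)\le\mathbb E\Phi(y)+CG\beta$. Averaging and using $\mathbb Eu\le\delta G\beta$ proves the first bound.

Next let $\Phi(y)=\sum_g(y_g-t)_+^2$. The same reasoning gives $\Phi(\hat y)\ge\Phi(y')+2uh_2'$. Since $t\ge0$, we have $\Phi(qy)\le\Phi(y)$. Also $y_g\le Y_g$ and $\hat y_g\le Y_g+\beta$. Thus neither $qy_g$ nor $\hat y_g$ exceeds $t$ unless $Y_g>t-1$. Taylor's formula at $qy$ gives

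$$
\mathbb E\Phi(\hat y)\le\mathbb E\Phi(y)+\sum_g\mathbb E\bigl[e_g^2\mathbf 1\{Y_g>t-1\}\bigr].
$$

Write $\Gamma_g=E_1+\dots+E_B$ and take $\theta=t/(B+t)\le1/2$. By (EC.1) and the exponential Markov bound, each summand is at most

$$
C\beta\,\mathbb E\bigl[(1+E_1)^2e^{\theta(\Gamma_g-B-t+2)}\bigr]\le C\beta e^{-t}(1+t/B)^B\le C\beta e^{-\ell}.
$$

The last step uses $1+t/B\le\exp\sqrt{2\ell/B}$. Since $Ge^{-\ell}=\sqrt B$, averaging proves the second bound. ∎

**Lemma EC.5 (Correction at the barrier).** *For $h\in\{h_1,h_2\}$, we have $\beta\langle h\rangle\le C\langle uh'\rangle+C\beta$.*

*Proof.* Write $h=(m-\rho)_+$, where $\rho$ is $\bar y$ or a constant. Let $\mu$ be the conditional mean increment of $m-\rho$. Convexity gives $\mathbb E[h'^2-h^2\mid\mathcal F]\ge2h\mu$, so $\langle h\mu\rangle\le0$.

Let $r_1,r_2$ be the heaviest and second heaviest workers, and put $Q=1+\max_g|Y_g|/B$. We always have

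$$
m'\ge m+\beta-\Lambda,\qquad \Lambda=\sum_b\xi_{r_1b}(k)(pX_{r_1b}+p+\delta),\qquad \mathbb E[\Lambda\mid\mathcal F]\le\beta(Q+\delta).
$$

By (EC.4), $\mathbb E[\bar y'-\bar y\mid\mathcal F]\le p(D/G-\bar Y)$. Consequently $\mu\ge-C\beta Q$. We also have $h\le CBQ$.

Call a state *regular* if $D\le n/10$ and every worker has $|Y_g|\le B/10$ and at least $B/10$ slots with $p(X+1)\le1/4$. Each slot has this last property with probability above $1/6$. By (EC.1) and Chernoff bounds, the age conditions fail with probability at most $CGe^{-cB}$. When they hold, $Q\le2$. Since $\mathbb EQ^4\le CG$, Lemma EC.3 and Cauchy–Schwarz give

$$
\langle BQ^2\mathbf 1\{\text{irregular}\}\rangle\le CB/n+CBGe^{-cB}\le C.\tag{EC.6}
$$

In a regular state, the drift of $\rho$ is at most $\beta/5$. We distinguish two cases.

*Case 1: the state is regular and $m-y_{r_2}<1/2$.* If $r_1$ has no vacancy, the maximum rises by at least $\beta$. If $r_2$ has no vacancy, its increment is at least $\beta-1/2$. Hence

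$$
m'-m\ge\beta-\tfrac12\mathbf 1\{v_{r_1}>0\}-\Lambda\mathbf 1\{v_{r_2}>0\}.
$$

The conditional mean is at least $\beta/2-(2+\delta)\beta^2\ge2\beta/5$. Therefore $\mu\ge\beta/5$.

*Case 2: the state is regular and $m-y_{r_2}\ge1/2$.* Consider the event that $r_1$ has exactly one vacancy, in a slot with $p(X+1)\le1/4$, and the other workers have at most $2G\beta$ vacancies in total. By independence and Markov's inequality, its conditional probability is at least $\frac12(B/10)pq^{B-1}\ge\beta/40$.

On this event, $\hat y_{r_1}\ge m+\beta-1/4$. Compare the optimum with the assignment that gives $r_1$ the shortest prompt and repeats the departed sizes elsewhere. The range of prompt sizes is at least $2w\ge2/(\delta p)$. The comparison maximum is therefore at most $\hat y_{r_1}-2c_2$, where $c_2=\min\{1/\delta,1/8\}$.

The values of $\bar y'$ under any two assignments differ by at most $\delta(1/G+2\beta)\le c_2$. Optimality gives $m'\le\hat y_{r_1}-c_2$, and hence $u\ge c_2$. Moreover, $m'\ge\hat y_{r_1}-\delta$ and $\bar y'\le\bar y+\beta+c_2$, so $h'\ge h-C$. We conclude that $\mathbb E[uh'\mid\mathcal F]\ge c\beta(h-C)$, while $\mu\ge-C\beta$.

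For a sufficiently large constant $C_1$, every state thus satisfies

$$
h\mu+C_1\mathbb E[uh'\mid\mathcal F]\ge\beta h/5-C\beta-C\beta BQ^2\mathbf 1\{\text{irregular}\}.
$$

Average this inequality, and apply (EC.6) and $\langle h\mu\rangle\le0$. ∎

*Completion of Theorem 1.* Lemmas EC.4 and EC.5 with $h_1$ give $\langle\iota\rangle\le CG$. With $h_2$ they give $\langle m\rangle\le\sqrt{2B\ell}+\ell+C\sqrt B$. For $G\ge\sqrt B$, Lemma EC.3 gives $-\langle\bar y\rangle=\langle D\rangle/G\le C\sqrt B$. These are the upper bounds in (6) and (7). ∎

## EC.3 Proof of Theorem 2

### EC.3.1 Drift relative to the threshold

For $\mathrm{Swap}$ and $\mathrm{Route}$, the filtration includes only prompts that the algorithm has inspected. Put $x_g=p(L_g-\tau)$ and $v=\sum_gv_g$.

**Lemma EC.6 (Restoring drift).** *We have*

$$
x_g(k)=qx_g(k-1)-\sigma_gp\kappa_k+\zeta_g(k)+\eta_g(k),\tag{EC.7}
$$

*where $\zeta_g(k)=-p\sum_b(\xi_{gb}(k)-p)(X_{gb}(k-1)+1)$. Both noises are conditionally centered, and $|\eta_g(k)|\le C(v_g+\bar v+\beta)$.*

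*Proof.* The workload recursion is

$$
L_g(k)=q(L_g(k-1)+B)-\sum_b(\xi_{gb}(k)-p)\bigl(S_{gb}(k-1)+X_{gb}(k-1)+1\bigr)+V_g.
$$

Subtracting (2) gives (EC.7) with

$$
\eta_g(k)=p\Bigl[V_g-\bar V+\kappa_k(\sigma_g-\bar\sigma)-\sum_b(\xi_{gb}(k)-p)S_{gb}(k-1)\Bigr].
$$

The size bound follows from $ps\le\delta$ and $J_k\le v$.

To check centering, condition on $\mathcal F_{k-1}$ and $v(k)$. This fixes $J_k$ and $J_k^\circ$. The ordered vacancies are a uniform sample of slots without replacement, independent of the uninspected prompts. A previously held or unpaired request contributes equally in expectation to every $V_g$.

In a pair opened with label $\sigma$, the first prompt has mean $\mathbb ES_1-\sigma w$ and the second has mean $\mathbb ES_1+\sigma w$. Each goes to worker $g$ with probability $1/G$, if admitted in this iteration. Given that the second goes to $g$, the opening label has mean $(n\bar\sigma-\sigma_g)/(n-1)$. The conditional mean of $V_g$ is therefore a quantity common to all workers, minus $\kappa_k\sigma_g$. This proves that $\eta_g(k)$ is centered. ∎

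Put $\hat J_k=v(k)/2$ and $\chi=1$ for $\mathrm{Swap}$. Put $\hat J_k=\lfloor v(k)/2\rfloor$ and $\chi=\min\{1,np\}$ for $\mathrm{Route}$. Over any interval, the sums of $J_k$ and $\hat J_k$ differ by at most $1/2$. Define

$$
\gamma=\frac{pw}G\mathbb E\hat J_k,\qquad \varphi(k)=\frac{pw}G\hat J_k-\gamma.
$$

Then $c\chi\beta\le\gamma\le\delta\beta$. For $\mathrm{Route}$, the lower bound follows from $\mathbb E\hat J_k\ge(np-1)/2$ when $np\ge2$, and from $\mathbb P(v=2)\ge c(np)^2$ otherwise.

### EC.3.2 Noise over a window and the upper bounds

Fix $k\ge T_0:=\lfloor1/p\rfloor$. For $1\le T\le T_0$, define

$$
N_g(T)=\max_{k-T\le j<k}\Bigl\{\Bigl|\sum_{i=j+1}^kq^{k-i}\zeta_g(i)\Bigr|+\Bigl|\sum_{i=j+1}^kq^{k-i}\eta_g(i)\Bigr|+\Bigl|\sum_{i=j+1}^k\varphi(i)\Bigr|\Bigr\}.
$$

**Lemma EC.7 (Window concentration).** *For $0<\theta\le1/2$ and $z>0$,*

$$
\mathbb P(N_g(T)>z)\le6\exp(-\theta z/6+C\theta^2\beta T).
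$$

*Proof.* Summed forward from $k-T+1$, each of the three series is a martingale. If $N_g(T)>z$, one of these martingales exceeds $z/6$ in absolute value. By Doob's inequality, it suffices to show that each terminal value $M$ satisfies $\mathbb Ee^{\pm\theta M}\le e^{C\theta^2\beta T}$. We use $e^x\le1+x+x^2e^{|x|}$.

Both $|\eta_g|$ and $|\varphi|$ are at most $C(v_g+\bar v+\beta)$. The function $x^2e^x$ is increasing and convex on $x\ge0$. Jensen's inequality and the binomial moment generating function give

$$
\mathbb E[\eta_g(i)^2e^{|\eta_g(i)|}\mid\mathcal F_{i-1}]\le C\,\mathbb E[v_1^2e^{Cv_1}]\le C\beta,
$$

and likewise for $\varphi$. Successive conditioning handles these two martingales.

The terminal value for $\zeta_g$ is a sum of $B$ independent centered slot terms. Consider one such term $M_b$, and put $H=p(X_{gb}(k-T)+T)$. Its positive contributions total at most $pTH$. Its negative contributions occur at completions and total at most $H$, since the decode lengths ending in the window sum to at most $X_{gb}(k-T)+T$. Hence

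$$
|M_b|\le H\max\bigl\{pT,\mathbf 1\{\text{the slot has a completion in the window}\}\bigr\}.
$$

The completion event is independent of $H$ and has probability at most $pT\le1$. Also $H$ is stochastically at most $1+E$. Thus $\mathbb E[M_b^2e^{|M_b|/2}]\le CpT$. Multiplying the resulting bounds over slots proves the claim. ∎

*Proof of (8).* Suppose $x_g(k)\ge0$. Let $j$ be the last time in $[k-T_0,k)$ with $x_g(j)<0$, or let $j=k-T_0$ if there is none. Put $T=k-j$. In either case,

$$
q^Tx_g(j)\le q^{T_0}|x_g(k-T_0)|.
$$

The labels at iterations $j+2,\dots,k$ are $+1$, and $q^{T_0}\ge1/4$. Therefore

$$
\sum_{i=j+1}^kq^{k-i}\sigma_g(i)p\kappa_i\ge\frac14\sum_{i=j+1}^kp\kappa_i-2p\kappa_{j+1}.
$$

Since $wJ_i/G\le\kappa_i\le2wJ_i/G$, the sum on the right is at least $\gamma T-N_g(T)-C$. Also $|\varphi(j+1)|\le2N_g(T)$, so $p\kappa_{j+1}\le C+4N_g(T)$. Iterating (EC.7) from $j$ now gives

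$$
|x_g(k)|\le q^{T_0}|x_g(k-T_0)|+C+\Xi_g,\qquad \Xi_g=\max_{1\le T\le T_0}\bigl(10N_g(T)-\gamma T/4\bigr)_+.\tag{EC.8}
$$

The case $x_g(k)<0$ follows by reversing signs.

If $\Xi_g>z>0$, there are $T$ and an integer $a\ge1$ with $(a-1)z\le\gamma T/4<az$ and $10N_g(T)>az$. For each $a$, monotonicity of $N_g$ lets us take the largest $T\le T_0$ in this range. It satisfies $\beta T\le Caz/\chi$. Apply Lemma EC.7 with $\theta$ a small constant multiple of $\chi$ to obtain

$$
\mathbb P(\Xi_g>z)\le6\sum_{a\ge1}e^{-c\chi az}.
$$

A union bound over workers and integration give $\mathbb E\max_g\Xi_g\le C\chi^{-1}\log G$. Take the maximum over $g$ in (EC.8) and average over time. Since $q^{T_0}\le e^{-1/2}$,

$$
\langle\iota\rangle\le2\bigl\langle\max_g|x_g|\bigr\rangle\le C\chi^{-1}\log G.\qquad\blacksquare
$$

### EC.3.3 A lower bound for every policy

Take $T=\lfloor\log G/(4\beta)\rfloor$. At time $k$, each of the $\lceil G/2\rceil$ heaviest workers has $y_g\ge m-2\iota$, by Markov's inequality applied to the gaps $m-y_g$. Given $\mathcal F_k$, each independently has no completion in the next $T$ iterations with probability $q^{BT}\ge G^{-1/2}$. The event $\mathcal E$ that all of them have a completion therefore has probability at most $e^{-\sqrt G/2}$.

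Let $\Lambda$ be the sum of $pX_{gb}(k)+\delta$ over all slots with a completion in this window. No $y_g$ falls by more than $\Lambda$. Independence across slots gives $\mathbb E\Lambda^2\le C(G\log G)^2$. Outside $\mathcal E$, one of the heavy workers rises by $\beta T$. Thus

$$
m(k+T)-m(k)\ge\beta T-2\iota(k)-(\beta T+\Lambda)\mathbf 1_{\mathcal E}.
$$

The left side has long-run average zero. By Cauchy–Schwarz, for small $\varepsilon_0$,

$$
2\langle\iota\rangle\ge\beta T-CG(\log G)e^{-\sqrt G/4}\ge\tfrac15\log G.\qquad\blacksquare
$$

## EC.4 Proof of Corollary 1

Let $U=p(S+X-\mathbb E[S+X])$, where $S$ is a prompt and $X$ is an independent stationary age. Proposition EC.1 of Chen et al. (2026) applies under (5). In our notation it states that

$$
\mathcal I^{\mathrm{JSQ}}=\mathbb E\max_{g\le G}\sum_{b=1}^BU_{gb},
$$

with independent copies $U_{gb}$ of $U$. We have $\operatorname{Var}U=\nu^2$, and $|U|$ is stochastically at most $E+C$. Hence $\log\mathbb Ee^{\theta U}\le\nu^2\theta^2/2+C\theta^3$ for $0\le\theta\le1/2$. Bounding a maximum by a sum of exponentials gives

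$$
\mathcal I^{\mathrm{JSQ}}\le\frac{\log G}\theta+B\Bigl(\frac{\nu^2\theta}2+C\theta^2\Bigr).
$$

The choice $\theta=\nu^{-1}\sqrt{2\log G/B}$ is permitted by (3) and proves the first claim. If $G\ge B^\alpha$, then $\log(G/\sqrt B)\ge(1-\frac1{2\alpha})\log G$. The two ratios follow from (7) and Theorem 2. ∎
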